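# A Sharp Threshold for Reconstructing Random Strings from Traces and Adversarial Subsequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trace of a string $x$ is obtained by deleting each character independently with probability $p$. We study the reconstruction of a uniformly random $x\in[\sigma]^n$, for constant $\sigma$ and $p$, when an adversary may undo deletions and may mix arbitrary subsequences of $x$ into the sample. Without the adversary, sub-polynomially many traces are known to suffice for every $p<1$. With it, we show that the number of traces required is $n^{\Theta(1)}$ if $0<p<1-1/\sigma$ and $e^{\Theta(n)}$ if $1-1/\sigma<p<1$. Both lower bounds hold even if only a vanishing fraction of the sample is adversarial. The upper bound comes from a fact about the ordinary deletion channel: below the threshold, polynomially many traces of a random string have only one common supersequence of length $n$ that passes a simple local test. Our decoder for this range takes exponential time, and we give a polynomial-time decoder for $p\le10^{-5}$. Finally, an adversary who only undoes deletions already forces exponentially many traces when $p$ is large enough ($p\ge0.83$ for binary strings).

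## 1 Introduction

In trace reconstruction we must recover a string $x$ of length $n$ from $m$ independent *traces*, each formed by deleting every character of $x$ with probability $p$. McGregor, Price and Vorotnikova [11] asked whether polynomially many traces are really needed when $x$ is random and $p$ is constant. They showed that fewer suffice for small $p$ over an alphabet of logarithmic size. They also noted that the model idealizes its biological source, for instance by making the descendants independent.

Sub-polynomial bounds are now known for every constant $p$, but their proofs use the exact distribution of the traces. We ask what survives when that distribution cannot be trusted. An adversary sees $x$ and the $m$ traces. It may *restore* deleted characters in any trace, and it may *add* any number of further subsequences of $x$. We receive the resulting strings in arbitrary order. Neither action introduces a character that is not in $x$, so both appear harmless.

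For substitution noise they are indeed harmless in moderation: a coordinate-wise vote on $O(\log n)$ samples tolerates undone errors and a small constant fraction of arbitrary strings. For deletions we find a phase transition.

**Previous Work.** Batu et al. [1] introduced the problem. For random binary strings, Holenstein et al. [8] showed that polynomially many traces suffice when $p$ is a small constant. Peres and Zhai [15] obtained $\exp(O(\sqrt{\log n}))$ for $p<1/2$. Holden et al. [7] removed the restriction on $p$ and obtained $\exp(O(\log^{1/3}n))$, and Rubinstein [16] improved this further. For arbitrary strings, Burudgunte, Valiant and Wang [3] recently proved a quasipolynomial upper bound, and a superpolynomial lower bound appears in [14]. Hartung, Holden and Peres [6] allow deletion probabilities that depend on the position or the symbol. All of these works assume independent traces from a product channel.

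At the other extreme, Levenshtein [10] determined how many distinct, adversarially chosen subsequences identify an arbitrary string. Our model lies between the two. It follows the semi-random models of Blum and Spencer [2] and Feige and Kilian [5], and our lower bound uses a restricted form of Huber's contamination [9]. Moitra, Perry and Wein [13] showed that a seemingly helpful adversary can move the threshold for community detection.

The value $1-1/\sigma$ is familiar as the point at which greedy subsequence matching stops working. Diggavi and Grossglauser [4] use such matching to decode random codes, and Mitzenmacher [12] and Peres and Zhai [15] use it to align traces. For ordinary reconstruction, [7] shows that this point is no barrier. We show that it is the true threshold for robust reconstruction.

**Our Results.** Let $r(n,p,\sigma)$ be the number of traces needed to recover a uniformly random $x\in[\sigma]^n$ against the adversary. For constants $\sigma\ge2$ and $p\in(0,1)$ we prove

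$$
r(n,p,\sigma)=\begin{cases}n^{\Theta(1)}&\text{if }p<1-1/\sigma,\\ e^{\Theta(n)}&\text{if }p>1-1/\sigma.\end{cases}
$$

The lower bounds hold even when the adversary restores nothing and supplies only an $O(1/\sqrt{\log n})$ fraction of the sample (Theorem 3). Above the threshold, this much contamination makes a *random* string far harder than an *arbitrary* string is without contamination.

The main work is the upper bound (Theorem 1). We define an easily tested class of *fair* strings that contains almost all strings. Below the threshold, polynomially many traces of a random $x$ have, with high probability, no fair common supersequence of length $n$ other than $x$. So the traces certify $x$, and a decoder that demands such a certificate never errs on a fair string. The difficulty is that a competing supersequence may be tailored to $x$ in an arbitrary way.

This decoder searches over all fair strings. For $p\le10^{-5}$ we give a polynomial-time decoder against the same adversary (Theorem 2). We also show that restoring alone forces exponentially many traces once $1-p\le(\sqrt\sigma-\sqrt{\sigma-1})^2$ (Theorem 4).

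We do not settle the case $p=1-1/\sigma$, the exponent of the polynomial, the running time for larger $p$, or the exact threshold for an adversary who only restores.

## 2 Preliminaries and Terminology

Throughout, $\sigma\ge2$ and $p\in(0,1)$ are constants, $\rho=1-p$, and $n$ is large. Unnamed constants may depend on $\sigma$ and $p$.

For a set $R$ of positions, $x|_R$ is the subsequence of $x$ indexed by $R$. A trace is $x|_R$, where $R$ contains each position independently with probability $\rho$. Given $m$ independent sets $R_1,\dots,R_m$, the adversary chooses supersets $R_k'\supseteq R_k$. The *sample* consists of the strings $x|_{R'_k}$ and any finite number of other subsequences of $x$, shuffled. We define $r(n,p,\sigma)$ as the least $m$ for which some algorithm recovers a uniformly random $x$ with probability at least $2/3$ against every adversary. Among $n\rho^{-n}$ traces one is almost surely $x$ itself, so $r(n,p,\sigma)\le e^{O(n)}$.

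It is convenient to extend $x$ and $R$ to an infinite string and an infinite set. For $i\ge0$ and a word $w$, let

$$
F_R(i,w)=\max\{j\ge i:\ x|_{R\cap(i,j]}\text{ is a subsequence of }w\}.
$$

We think of this as a *pointer* into $x$ that starts at $i$ and advances as the trace is greedily matched into $w$. It is non-decreasing in $i$, it does not increase when $R$ grows, and

$$
F_R(i,ww')=F_R(F_R(i,w),w').
$$

The trace of $x_1\dots x_n$ is a subsequence of $y$ exactly when $F_R(0,y)\ge n$. We write $G$ for the pointer with no deletions. It advances by $0$ or $1$ on each character of $w$.

**Lemma 1.** *If $|z|\ge(1/\sigma+\delta)\ell$ and $w\in[\sigma]^\ell$ is uniform, then $z$ is a subsequence of $w$ with probability at most $e^{-2\delta^2\ell}$.*

*Proof.* In the greedy matching, each character of $w$ matches the next character of $z$ independently with probability $1/\sigma$. Apply Hoeffding's inequality. □

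**Notation.** We let $[\sigma]=\{0,\dots,\sigma-1\}$ and write $z\preceq w$ if $z$ is a subsequence of $w$. Substrings and prefixes are written $x_{(i,j]}$ and $x_{\le j}$. The length of a longest common subsequence is $\operatorname{lcs}$, and $H$ is the binary entropy in bits. "With high probability" means with probability $1-O(1/n)$.

## 3 Reconstruction Below the Threshold

In this section $\rho>1/\sigma$. Choose $\eta\in(0,1/20]$ and $\delta>0$ with

$$
(\rho-\delta)(1-\eta)\ge1/\sigma+3\delta .
$$

Then choose $0<\varepsilon\le\min\{\delta,\eta/2\}$ with $2^{H(\varepsilon)}\le e^{\delta^2}$, and set

$$
K=\lceil2(\sigma+2)/\eta\rceil,\qquad J=\lceil4\ln\sigma/\delta^2\rceil,\qquad t=\lceil C_0\ln n\rceil,\qquad T=Kt,
$$

where $C_0$ is a sufficiently large constant.

### 3.1 Fair and Typical Strings

Some candidates have to be excluded in advance. For example, when $\sigma=2$ and $p>1/3$, the string $0101\dots$ of length $n$ contains almost every trace of a random string.

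**Definition 1.** *A word $w\in[\sigma]^T$ is* fair *if a uniformly random word of length $\lceil(1/\sigma+\delta)T\rceil$ is a subsequence of $w$ with probability at most $e^{-\delta^2T}$. A longer string is fair if all of its substrings of length $T$ are.*

Since $T=O(\log n)$, fairness can be tested in polynomial time. By Lemma 1 and Markov's inequality, all but an $O(n^{-2})$ fraction of $[\sigma]^n$ is fair.

Call $w\in[\sigma]^t$ a *near-copy at $j$* if $G(j,w)\ge j+(1-\varepsilon)t$. Such a word arises from a substring of $x$ starting after position $j$ by inserting at most $\varepsilon t$ characters. From now on $F$ means $F_R$.

**Lemma 2.** *With probability $1-O(n^{-2})$ over a uniform infinite $x$ and a random $R$, the following hold for all $i,j\le n^2$.*

- **(A)** *If $t\le|w|\le n$, then $F(i,w)\le i+\sigma|w|$.*
- **(B)** *For each fair $w\in[\sigma]^T$, the set $\{i\le n^2:F(i,w)>i+(1-\eta)T\}$ meets at most $2J$ of the intervals $[kT,(k+1)T)$.*
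- **(C)** *If $w$ is a near-copy at $j$ and $|i-j|\ge t$, then $F(i,w)\le i+(1-\eta)t$.*
- **(D)** *If $w$ is a near-copy at $j$ and $G(i,w)\ne G(j,w)$, then $G(i,w)\le i+(1-\eta)t$.*

*Proof.* By Hoeffding's inequality, we may assume that $R$ has density at least $\rho-\delta$ in every subinterval of $[1,2n^2]$ of length at least $t/2$. Fix such an $R$. Since $\rho-\delta>1/\sigma$, (A) follows. Moreover, for $\ell\in\{t,T\}$, the inequality $F(i,w)>i+(1-\eta)\ell$ implies that $w$ contains, as a subsequence, the first $\lceil(1/\sigma+2\delta)\ell\rceil$ retained characters after position $i$. These characters all lie in $(i,i+\ell]$.

If (B) fails, there are $J$ such starting points at pairwise distance at least $T$. For a fixed fair $w$ and fixed points, the $J$ events are independent and each has probability at most $e^{-\delta^2T}$. The union bound gives $\sigma^T(n^2+1)^Je^{-J\delta^2T}$. Since $\sigma^T\le e^{J\delta^2T/4}$, this is $O(n^{-2})$ for large $C_0$.

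If (C) fails, then removing at most $\varepsilon t$ of these retained characters leaves a subsequence of $x_{(j,j+t]}$ of length at least $(1/\sigma+\delta)t$. The intervals $(i,i+t]$ and $(j,j+t]$ are disjoint. By Lemma 1, the total probability is $O(n^4)\,2^{H(\varepsilon)t}e^{-2\delta^2t}=O(n^{-2})$.

If (D) fails, the two pointers never meet while reading $w$, so one is always strictly ahead. Each stalls on at most $t/20$ characters, so there are at most $2^{2H(1/20)t}\le2^{0.58t}$ patterns of stalls. Both pointers advance on at least $0.9t$ characters, and each such step forces two characters of $x$ to be equal. The later positions in these equalities are distinct, so all of them hold with probability at most $2^{-0.9t}$. A union bound over $i$, $j$ and the pattern finishes the proof. □

Call $(x,R)$ *good* if (A)–(D) hold. Call $x\in[\sigma]^n$ *typical* if it is fair and has an infinite extension for which $(x,R)$ is good with probability at least $1/2$ over $R$. All but an $O(n^{-2})$ fraction of strings are typical. For a typical string we fix such an extension.

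We will modify $R$ in a few places. A *patch* is an interval of $T+1$ positions starting in $[1,n^2]$. Let $F^s(i,w)$ be the minimum of $F_{R\cup A}(i,w)$ over unions $A$ of at most $s$ patches. This is non-decreasing in $i$ and non-increasing in $s$. All pointers below are $O(n)$, and for these

$$
F^{s+s'}(i,ww')\le F^{s'}(F^s(i,w),w'),\qquad F^1(i,w)\le G(i,w)\quad\text{if }|w|\le T. \tag{1}
$$

The first inequality follows by combining the two sets of patches, and the second by patching $(i,i+T+1]$. A constant number of patches costs only a polynomial factor in probability.

**Lemma 3.** *Let $s$ be a constant and $\mathcal E$ an event. Suppose that, with probability at least $1/3$, there is a union $A$ of at most $s$ patches with $R\cup A\in\mathcal E$. Then $\Pr[R\in\mathcal E]\ge n^{-O(1)}$.*

*Proof.* There are $n^{O(1)}$ choices of $A$, so some fixed $A$ has $\Pr[R\cup A\in\mathcal E]\ge n^{-O(1)}$. The event $A\subseteq R$ has probability at least $\rho^{s(T+1)}=n^{-O(1)}$, and conditioned on it, $R$ has the distribution of $R\cup A$. □

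### 3.2 Ruling Out Every Other Candidate

**Theorem 1.** *If $p<1-1/\sigma$, there is a constant $C$ such that for every typical $x\in[\sigma]^n$ and every fair $y\in[\sigma]^n$ with $y\ne x$,*

$$
\Pr[\text{a trace of }x\text{ is not a subsequence of }y]\ge n^{-C}.
$$

*Consequently $r(n,p,\sigma)\le n^{C+2}$.*

**Basic Idea.** We want the pointer to advance more slowly than $y$ is read. In most places it does, because $\rho>1/\sigma$. But $y$ may be tailored to $x$, so that it carries the pointer along quickly for a long time. A patch lets the pointer drop out of such a trap, but $y$ can catch it again, and we can afford only a constant number of patches in total.

We therefore follow many pointers at once, each with a different budget of patches. By (B), a stretch of $y$ can trap pointers in only a constant number of places. When several pointers are trapped together, each one except the first can be replaced by a patched version of its predecessor. The sum of the pointers then falls behind, although no single pointer need do so at any given step.

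Stretches of $y$ that nearly copy $x$ need separate care. A word $W=w_1\dots w_b$, made of blocks of length $t$, is a *copy from $g_0$* if the pointers $g_a=G(g_0,w_1\dots w_a)$ satisfy $g_a\ge g_{a-1}+(1-\varepsilon)t$ for all $a$. Part (i) of the next lemma extends the tracking property of greedy alignment in [12, 15].

**Lemma 4.** *Let $(x,R)$ be good, let $W$ be a copy from $g_0$ with $b$ blocks, and let $|W|\le n$ and $i,g_0\le\sigma n$.*

1. *(i) $F(i,W)\le\max\{i+(1-\eta)|W|,\ g_b+t\}$.*
2. *(ii) If $b\ge K$ and $|i-g_0|>(\sigma+1)t$, then $F(i,W)\le i+|W|-\sigma t$.*
3. *(iii) If $b\ge K$ and $|i-g_0|\le(\sigma+1)t$, then either $F^2(i,W)\le i+|W|-\sigma t$, or $F^2(i,W)\le g_b=G(i,W)$.*

*Proof.* By (C), a pointer at distance at least $t$ from $g_{a-1}$ advances by at most $(1-\eta)t$ on $w_a$, which is less than $g$ advances. Part (i) follows by induction, after raising the pointer to $g_{a-1}+t$ whenever it is below that value. The same observation shows that a pointer at least $t$ behind $g$ stays at least $t$ behind, so

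$$
i\le g_0-t\quad\Longrightarrow\quad F(i,W)\le i+(1-\eta)|W|. \tag{2}
$$

Both (i) and (2) apply equally to any run of consecutive blocks of $W$.

If $b\ge K$, then $\eta|W|\ge\sigma t$. Part (ii) now follows from (2) when $i<g_0$, and from (i) and $g_b\le g_0+|W|$ when $i>g_0$.

For (iii), let $V=w_{a+1}\dots w_{a+K}$ and $|j-g_a|\le(\sigma+1)t$. Applying (D) to each block, and using $(\eta-\varepsilon)K\ge\sigma+2$, we get

$$
G(j,V)=g_{a+K}\qquad\text{or}\qquad G(j,V)\le j+(1-\eta)T\le g_{a+K}-t. \tag{3}
$$

Use one patch on the first $K$ blocks. If the second alternative in (3) holds, then (2) on the remaining blocks gives $F^1(i,W)\le i+(1-\eta)|W|\le i+|W|-\sigma t$.

Otherwise the patched pointer is at most $g_K$, and $G(i,W)=g_b$. If $b\le2K$, a second patch covers the rest of $W$ and leaves the pointer at most $g_b$. If $b>2K$, then (i) shows that the pointer is at most $g_{b-K}+t$ after block $b-K$. By (3), a second patch on the last $K$ blocks brings it to at most $g_b$. □

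**Definition 2.** *A word $V$ is a* piece with gain $\gamma$ *if there are at most $2J$ disjoint* special *intervals, each of diameter at most $T$, such that for every $i\le\sigma n$:*

1. *if $i$ is in no special interval, then $F(i,V)\le i+|V|-\gamma$;*
2. *if $i$ is in a special interval, then $F^3(i,V)\le i+|V|-\gamma$ and $F(i,V)\le i+|V|+\sigma T$.*

**Lemma 5.** *Let $(x,R)$ be good and let $y\in[\sigma]^n$ be fair. Then $y=V_1\dots V_kV'u$, where:*

- *each $V_j$ has length at least $T$ and is a piece with gain $\varepsilon t$;*
- *$V'$ is either empty, or a copy with at least $K$ blocks that is a piece with gain $0$;*
- *$|u|<T$.*

*Proof.* Scan $y$ from the left. While at least $T$ characters remain, let $w$ be the next $T$ of them.

Suppose $G(i,w)\le i+T-\varepsilon t$ for all $i\le\sigma n$. Then $w$ is a piece with gain $\varepsilon t$, whose special intervals are those given by (B). Condition 1 holds because $\eta T\ge\varepsilon t$. Condition 2 follows from (1) and (A).

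Otherwise $G(g_0,w)>g_0+T-\varepsilon t$ for some $g_0\le\sigma n$, so $w$ is a copy from $g_0$. Extend it along $y$, one block at a time, to a maximal copy $W$ from $g_0$. Take the single special interval $\{i:|i-g_0|\le(\sigma+1)t\}$. For special $i$, Lemma 4(i) gives

$$
F(i,W)\le i+|W|+(\sigma+2)t .
$$

Together with Lemma 4(ii) and (iii), this shows that $W$ is a piece with gain $0$. If fewer than $t$ characters remain after $W$, set $V'=W$ and stop.

Otherwise the next block $v$ satisfies $G(g_b,v)<g_b+(1-\varepsilon)t$, by maximality. We check that $Wv$ is a piece with gain $\varepsilon t$. By (A), reading $v$ advances any pointer by at most $\sigma t$. This has two consequences:

- For special $i$, $F(i,Wv)\le i+|Wv|+(2\sigma+1)t\le i+|Wv|+\sigma T$.
- A pointer that is at most $i+|W|-\sigma t$ after $W$ is at most $i+|Wv|-t$ after $Wv$. This covers non-special $i$ and the first alternative of Lemma 4(iii).

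In the second alternative of Lemma 4(iii), a third patch gives

$$
F^3(i,Wv)\le G(g_b,v)<i+|W|+(1-\varepsilon)t .
$$

So $Wv$ is the next piece, and the scan continues. □

*Proof of Theorem 1.* Let $E=2J(\sigma+2)T$, and let $S$ be a constant with $(S+1)\varepsilon t>2E$. Fix $R$ with $(x,R)$ good. We show that

$$
F^{3S+1}(0,y)<n. \tag{4}
$$

Decompose $y$ as in Lemma 5. After the pieces covering the first $j$ characters, put

$$
f_s=F^{3s}(0,y_{\le j})\quad(0\le s\le S),\qquad \Phi=\sum_{s=0}^S(f_s-j).
$$

By (A), $\sigma n\ge f_0\ge f_1\ge\dots\ge f_S$. Initially $\Phi=0$.

Let the next piece be $V$, with gain $\gamma$, and let $f'_s$ be the new values. If $f_s$ is in no special interval, then $f'_s\le f_s+|V|-\gamma$. The indices $s$ for which $f_s$ lies in a given special interval form a range $[s_1,s_2]$. By (1) and Definition 2,

$$
f'_{s_1}\le f_{s_1}+|V|+\sigma T,\qquad f'_s\le F^3(f_{s-1},V)\le f_{s-1}+|V|-\gamma\quad(s_1<s\le s_2).
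$$

Summing over the range and using $f_{s_1}-f_{s_2}\le T$, we obtain

$$
\sum_{s=s_1}^{s_2}f'_s\le\sum_{s=s_1}^{s_2}(f_s+|V|-\gamma)+(\sigma+2)T .
$$

There are at most $2J$ such ranges, so $\Phi$ increases by at most $E-(S+1)\gamma$. Hence each $V_j$ decreases $\Phi$ by more than $E$, and $V'$ increases it by at most $E$.

If $k\ge1$, then $\Phi<0$ after the last piece. Since $f_S$ is the smallest pointer, $f_S<n-|u|$. One more patch for $u$ gives (4).

If $k=0$, then $y=V'u$. By Lemma 4, either $F^2(0,V')<|V'|$ or $F^2(0,V')\le G(0,V')$. After one more patch, the pointer is less than $n$ in the first case and at most $G(0,y)$ in the second. Since $y\ne x$, we have $G(0,y)<n$. This proves (4).

Thus, with probability at least $1/2$, adding $3S+1$ patches to $R$ produces a trace that is not a subsequence of $y$. Lemma 3 gives the bound $n^{-C}$.

With $n^{C+2}$ traces, the probability that some fair $y\ne x$ contains them all is at most $\sigma^ne^{-n^2}$. Restoring characters and adding subsequences can only eliminate more candidates, and never eliminates $x$. So the decoder outputs the unique fair string of length $n$ that contains the whole sample. □

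### 3.3 Polynomial Time for Small Deletion Probability

When $p$ is small, a single trace is close enough to $x$ to screen the rest of the sample. As in [11], we recognize corresponding substrings by their longest common subsequence.

**Theorem 2.** *If $0<p\le10^{-5}$, then $n^{O(1)}$ traces suffice to recover a uniformly random $x$ with high probability, against every adversary, in time polynomial in $n$ and the size of the sample.*

Let $\beta=10^{-4}$ and $L=C_1t$, where $C_1\ge10^5$ is a sufficiently large integer constant.

**Lemma 6.** *With high probability, a uniform $x\in[\sigma]^n$ satisfies both of the following.*

1. *For every $w\ge L/50$, any two disjoint substrings of length at most $w$ have $\operatorname{lcs}$ less than $0.93w$.*
2. *There is no $i$ with $x_{(i,i+L]}\preceq x_{(i+1,\,i+1.11L]}$.*

*Proof.* For the first part, a fixed pair fails with probability at most $2^{2H(0.07)w-0.93w}\le2^{-0.19w}$. For the second, there are at most $2^{0.53L}$ embeddings. Each imposes $L$ equalities whose later positions are distinct, and so holds with probability at most $2^{-L}$. Take union bounds. □

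**Algorithm.** Try each member of the sample as the *guide*. Suppose $x_{\le i}$ has been found and $n-i\ge3L$. The *remainder* of a member is what is left after removing its longest prefix that is a subsequence of $x_{\le i}$. Every remainder is a subsequence of $X=x_{(i,n]}$. Let $h$ be the remainder of the guide.

Define $\ell_0=L$ and $\ell_{k+1}=\ell_k+d_k$ with $d_k=\lfloor\ell_k/40\rfloor$. Let $k^*$ be the largest index with $(1+\beta)\ell_{k^*}\le n-i$.

- *Screen:* Accept a remainder $z$ if $|z|\ge\ell_{k^*}$ and $\operatorname{lcs}(z_{(\ell_k,\ell_{k+1}]},h_{(\ell_k,\ell_{k+1}]})\ge0.99d_k$ for all $k<k^*$.
- *Extend:* Find an accepted $z$ such that $z'_{\le L}\preceq z_{\le\ell_2}$ for every accepted $z'$. Set $x_{i+1}=z_1$. If there is no such $z$, abandon this guide.
- *Finish:* Once $n-i<3L$, try all completions. Output one that is fair and contains the whole sample.

*Proof of Theorem 2.* The running time is polynomial. Assume $x$ is typical and satisfies Lemma 6. By Theorem 1, with high probability only $x$ can pass the last step. It therefore suffices to show that some guide extends correctly at every $i$.

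For a remainder $z$, let $\pi_z(\ell)$ be the position of its $\ell$th character in its greedy embedding into $X$. Call $z$ *dense* if $|z|\ge\ell_{k^*}$ and $\pi_z(\ell_k)\le(1+\beta)\ell_k$ for all $k\le k^*$.

With probability at least $1/3$, the pair $(x,R)$ is good and $R$ has density at least $1-2p$ in every subinterval of $[1,n]$ of length at least $L$. Since prefixes of $x$ are copies from $0$, Lemma 4(i) gives $F(0,x_{\le i})\le i+2t$. As $p\le10^{-5}$ and $L\ge10^5t$, the remainder of such a trace is dense for every $i$, whatever is restored. With high probability the sample contains such a member, and we take it as the guide.

*Dense remainders are accepted.* If $z$ is dense, the $k$th segments of $z$ and $h$ each occupy $d_k$ positions in $(\ell_k,(1+\beta)\ell_{k+1}]$. This interval has at most $1.005d_k$ positions, so the two segments share at least $0.99d_k$ of them.

*Every accepted $z$ has $\pi_z(\ell_k)\le1.05\ell_k$ for all $k\le k^*$.* This holds for $k=k^*$ because $n-i<1.05\ell_{k^*}$. Suppose it holds for $k+1$ but not for $k$. Then the $k$th segment of $z$ lies in the interval $(1.05\ell_k,1.05\ell_{k+1}]$ of $X$, and that of $h$ lies in $(\ell_k,(1+\beta)\ell_{k+1}]$. These intervals are disjoint and have length at most $w=\lfloor1.06d_k\rfloor$. Their $\operatorname{lcs}$ is at least $0.99d_k\ge0.93w$, contradicting Lemma 6.

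*Some accepted remainder begins with $X_{\le2L}$.* By Lemma 4(iii) and (1), three patches suffice to make the pointer equal to $i$ after reading $x_{\le i}$. A constant number of further patches covers $(i,i+2L]$. By Lemma 3, a trace has both properties, as well as the density property above, with probability $n^{-O(1)}$. Restoring preserves all three properties. So with $n^{O(1)}$ traces there is, with high probability, such a member for every $i$. Its remainder $z^\circ$ is dense and begins with $X_{\le2L}$.

Since $1.05L\le\ell_2\le2L$, the remainder $z^\circ$ qualifies in the Extend step. Conversely, any qualifying $z$ has $X_{\le L}=z^\circ_{\le L}\preceq z_{\le\ell_2}$, and $\pi_z(\ell_2)\le1.05\ell_2\le1.11L$. If $z_1\ne X_1$, the embedding of $z$ avoids the first position of $X$. Then $X_{\le L}\preceq X_{(1,1.11L]}$, contradicting Lemma 6. Hence $z_1=x_{i+1}$. □

## 4 Lower Bounds

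As in [11], we find a hard short pattern inside the random string. Let $a=\lfloor\frac13\log_\sigma n\rfloor$, and let

$$
U=0^{a+1}1^a,\qquad V=0^a1^{a+1}.
$$

Divide the first half of the positions into blocks of length $2a+1$. With probability $1-o(1)$, some block of $x$ equals $U$ or $V$. Let the first such block occupy $(q,q']$, and let $x^*$ be $x$ with this block changed to the other pattern. The map $x\mapsto x^*$ is a measure-preserving involution. Given the first $q'$ characters, the later ones are uniform and common to $x$ and $x^*$.

Call $R$ *hard for $x$* if it contains the whole run of length $a+1$ in the block. This has probability $\rho^{a+1}=n^{-\Omega(1)}$. Let $z_0$ be $x$ with the block replaced by $0^a1^a$. Then $z_0$ is a subsequence of both $x$ and $x^*$, and if $R$ is not hard, $x|_R\preceq z_0$.

**The Catch-Up Walk.** We try to embed a trace of $x$ into $x^*$ whether or not $R$ is hard. Match the first $q$ characters directly and skip the block of $x^*$. This leaves pointers $i=q$ in $x$ and $j=q'$ in $x^*$. While $i<j$, process position $i+1$ and then increment $i$:

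- If $i+1\notin R$, delete that character.
- If $i+1\in R$, advance $j$ to the next occurrence of $x_{i+1}$ in $x^*$.

The walk *succeeds* if it reaches $i=j\le n$. In that case let $z(R)$ be $x$ with only the characters deleted during the walk removed. Then $x|_R\preceq z(R)\preceq x^*$, and the embedding into $x^*$ omits the entire block.

Since $i<j$, the characters of $x^*$ beyond $j$ have not yet been examined. So, over the randomness of $R$ and of the characters after the block, the lag $j-i$ is a random walk started at $2a+1$. With probability $p$ it decreases by $1$. With probability $\rho$ it increases by a geometric variable $g$, where $\Pr[g=k]=\sigma^{-1}(1-1/\sigma)^k$, and $j$ increases by $g+1$.

**Lemma 7.** *If $\rho<1/\sigma$, there is $c>0$ such that, for a $1-o(1)$ fraction of strings $x$, the walks from $x$ to $x^*$ and from $x^*$ to $x$ each fail with probability at most $e^{-cn}$.*

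*Proof.* The mean step of the lag is $-p+\rho(\sigma-1)=\rho\sigma-1<0$. Hence there are $\theta,\lambda>1$ with

$$
p/\theta+\rho\,\mathbb E[\theta^g\lambda^{g+1}]\le1 .
$$

Then $\theta^{j-i}\lambda^{j-q'}$ is a nonnegative supermartingale. Failure requires $j>n$, so its probability, averaged over $x$, is at most $\theta^{2a+1}\lambda^{-n/2}$. Apply Markov's inequality, and use the involution for the reverse walk. □

### 4.1 A Vanishing Fraction of Added Subsequences

In a *$\xi$-contaminated sample*, each string is independently a trace with probability $1-\xi$. Otherwise it is drawn from a distribution on subsequences of $x$ chosen by the adversary.

**Theorem 3.** *For every $p\in(0,1)$ there are constants $c,C>0$ and an adversary with the following property for $\xi=C/\sqrt{\log n}$. Given a $\xi$-contaminated sample of size $m$, no algorithm recovers a uniformly random $x$ with probability more than $1/2+o(1)$ if $m\le n^c$. If $p>1-1/\sigma$, the same holds for all $m\le e^{cn}$.*

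*Proof.* Let $P$ and $P^*$ be the distributions of a trace of $x$ and of $x^*$, and let $\tau$ be their total variation distance. Then $\tau$ is at most twice the distance between $\operatorname{Bin}(a,\rho)$ and $\operatorname{Bin}(a+1,\rho)$, which is $O(1/\sqrt a)$. So $\tau\le\xi$ for suitable $C$.

The measure $(1-\xi)\max\{P,P^*\}$ has mass $(1-\xi)(1+\tau)\le1$. Put the missing mass on the empty string to obtain a distribution $\mu$, which is the same for $x$ and $x^*$.

On input $x$, the adversary uses the distribution $(\mu-(1-\xi)P)/\xi$, except that any word that is not a subsequence of $x$ is replaced by the empty string. The resulting sample distribution is within distance

$$
\varphi=\Pr[\text{a trace of }x^*\text{ is not a subsequence of }x]
$$

of $\mu$. The same holds with $x$ and $x^*$ exchanged.

We always have $\varphi\le\rho^{a+1}=n^{-\Omega(1)}$. If $p>1-1/\sigma$, Lemma 7 gives $\varphi\le e^{-\Omega(n)}$ for almost all $x$. For small enough $c$, the samples from $x$ and $x^*$ are therefore at distance $o(1)$. The two strings are equally likely, so the success probability is at most $1/2+o(1)$. □

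An adversary holding $m$ traces can simulate a $\xi$-contaminated sample of size $2m$, except with probability $O(\xi)$, by generating the other strings itself. So Theorem 3 gives the lower bounds on $r(n,p,\sigma)$ stated in the introduction.

### 4.2 Restoring Alone

Now the adversary adds nothing. It replaces each $R$ by a superset, separately for each trace. Theorem 1 still applies when $p<1-1/\sigma$. Polynomially many traces are still necessary, because the adversary can output $z_0$ whenever $R$ is not hard.

**Theorem 4.** *If $0<1-p\le(\sqrt\sigma-\sqrt{\sigma-1})^2$, there is $c>0$ and an adversary that only restores characters such that no algorithm recovers a uniformly random $x$ from $e^{cn}$ traces with probability more than $1/2+o(1)$. For $\sigma=2$ the condition is $p\ge2\sqrt2-2\approx0.828$.*

*Proof.* The hypothesis implies $\rho<1/\sigma$, so Lemma 7 applies. Let $\nu(z)$ be the probability that $R$ is hard for $x$, the walk succeeds, and $z(R)=z$. Define $\nu^*$ in the same way for $x^*$. We first show that, for almost all $x$,

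$$
\sum_z\nu(z)\,p^{-(n-|z|)}\le1\qquad\text{and}\qquad\sum_z\nu^*(z)\,p^{-(n-|z|)}\le1. \tag{5}
$$

Put $\theta=\sqrt{\sigma/(\sigma-1)}$ and

$$
\kappa=\rho\,\mathbb E[\theta^g]=\frac{\rho}{\sigma-(\sigma-1)\theta}.
$$

The hypothesis on $p$ says exactly that $1/\theta+\kappa\le1$.

Let $N$ count the characters deleted so far in the walk. Consider the process $p^{-N}\theta^{j-i}$, set to zero as soon as a character of the long run is deleted. An ordinary step multiplies its conditional expectation by $1/\theta+\kappa\le1$. Each of the $a+1$ steps in the long run multiplies it by $\kappa$. The walk cannot stop before these steps have been taken, since the lag starts at $2a+1$ and falls by at most one per step.

On success, $N=n-|z(R)|$. So the first sum in (5), averaged over $x$, is at most

$$
\theta^{2a+1}\kappa^{a+1}\le(\theta^2-\theta)^{a+1}\le(2-\sqrt2)^{a+1}=o(1).
$$

Markov's inequality and the involution give (5).

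For each $z$ with $\nu^*(z)>0$, fix an embedding of $z$ into $x$ that omits the entire block, and let $D(z)$ be the set of $n-|z|$ omitted positions. On input $x$, the adversary acts as follows.

- If $R$ is hard, output $z(R)$, or $x$ if the walk fails.
- If $R$ is not hard, output each $z$ having $\nu^*(z)>0$ and $R\cap D(z)=\emptyset$ with probability $\nu^*(z)p^{-(n-|z|)}$. With the remaining probability, output $z_0$.

By (5), the second rule is well defined. Every output is $x|_{R'}$ for some $R'\supseteq R$.

The event $R\cap D(z)=\emptyset$ has probability $p^{n-|z|}$, and it implies that $R$ is not hard. Hence the second rule selects $z$ with probability exactly $\nu^*(z)$. Up to the failure probability of the walk, the output distribution is therefore $\nu+\nu^*$, with all remaining mass on $z_0$.

This description is symmetric in $x$ and $x^*$. By Lemma 7, the two output distributions are at distance $e^{-\Omega(n)}$ for almost all $x$, and the conclusion follows as in Theorem 3. □
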